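# Almost-Global Stability, Convergence, and Robustness Bounds for Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network by descending a free energy in both its activities and its weights. Mali, Salvatori and Ororbia derived stability and convergence guarantees for PC by assuming that this energy has a single zero and no other critical point. We replace that assumption with a proof that the landscape is benign, for nonlinear networks of any depth whose hidden layers are wider than the training set. First, we show that every equilibrium with nonzero energy is a strict saddle. Second, with a small weight decay $\gamma$, PC converges from almost every initial state to a point of energy $O(\sqrt\gamma)$, for arbitrary data and the usual smooth hidden activations. For linearly independent inputs and non-saturating activations, the limiting feedforward loss is $\Theta(\gamma^2)$ for almost every target. Both exponents are sharp, and the corresponding guarantee for backpropagation (BP) is false. We also give a finite-time bound valid from every initial state, and an exponential recovery bound under persistent disturbances. Finally, we settle the strict-saddle conjecture of Innocenti et al. for deep linear PC networks: it holds for every architecture and almost every dataset, but not for all datasets.

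## 1 Introduction

Learning rules that use only local signals are of interest both as models of the cortex and as algorithms for analog hardware. Predictive coding [1] is among the most studied. Each layer predicts the activity of the next, and all variables move to reduce the total squared prediction error. This error is a Lyapunov function by construction. The difficult question is where the descent ends.

Mali, Salvatori and Ororbia [2] study this question with Lyapunov's method. Their Theorems 3.2, 3.3, 3.5 and 3.6 assume that the energy is positive definite about one point, and their convergence arguments take that point to be the only critical point. Other work gives convergence for small weights and initializations [3], or convergence to stationary points [4, 5]. For deep linear networks, Innocenti et al. [6] prove that a family of rank-zero saddles is strict and conjecture that all saddles are. The infinite-width theory of [7] also concerns linear networks.

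The same energy appears in the method of auxiliary coordinates [8], where block coordinate descent is known to reach critical points [9]. The closest global result is due to Akiyama [10], who reaches global minima under essentially our assumption (A3) below. His rate is polylogarithmic in the accuracy, and he does not need our width condition. However, his algorithm starts from weights with clipped singular values, omits one of the two error signals from each activity update, and ties the learning rate to the target accuracy. It therefore does not describe the PC dynamics or their basins of attraction. For BP with weight decay, recent global guarantees use Langevin noise [11], and without noise the origin is a spurious attractor [12].

This paper describes where PC goes from almost every initial state. We prove the following.

- **Classification of stable states.** If the last hidden layer has at least as many neurons as there are samples, the Lyapunov stable equilibria are exactly the states of zero energy. This width is optimal (Theorem 3.1).
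- **Almost-global convergence with sharp bounds.** With weight decay, almost every trajectory converges, and its limit obeys bounds that do not depend on the initialization (Theorem 3.2). An annealed and perturbed version has a finite-time guarantee from every initial state (Theorem 3.3).
- **Robustness.** The loss stays small under persistent disturbances, and switching the decay off gives exponential convergence to an exact fit (Theorem 3.4).
- **The strict-saddle conjecture.** We prove the conjecture of [6] for almost all data and give a counterexample to its unrestricted form (Theorem 3.5 and Example 1).

Section 2 fixes the model and the terminology. Proofs are in the appendix.

## 2 Background and Motivation

A predictive coding network (PCN) has depth $L\ge2$, widths $n_0,\dots,n_L$, weights $W_l\in\mathbb R^{n_l\times n_{l-1}}$, and $C^2$ activations $f_l$ applied entrywise. For $N$ samples, the activities of layer $l$ form a matrix $Z_l\in\mathbb R^{n_l\times N}$. We clamp $Z_0=X$ and $Z_L=Y$ to the data. The state is $\theta=(W,Z)$, with $Z=(Z_1,\dots,Z_{L-1})$. Unmarked norms are Euclidean or Frobenius norms. Set

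$$E_l=Z_l-f_l(W_lZ_{l-1}),\qquad G_l=E_l\odot f_l'(W_lZ_{l-1}).$$

The free energy, and its version with weight decay $\gamma\ge0$, are

$$F=\tfrac12\sum_{l=1}^L\|E_l\|^2,\qquad F_\gamma=F+\tfrac\gamma2\|W\|^2 .$$

The case $\gamma=0$ is the model of [2]. The decay term is the Gaussian prior on the weights already present in [1]. All gradients are local:

$$\nabla_{Z_l}F_\gamma=E_l-W_{l+1}^\top G_{l+1},\qquad \nabla_{W_l}F_\gamma=\gamma W_l-G_lZ_{l-1}^\top. \tag{1}$$

Let $\Phi(W)=f_L(W_L\cdots f_1(W_1X))$ be the feedforward output, and let $\mathcal L(W)=\frac12\|Y-\Phi(W)\|^2$ be the BP loss. Zero energy implies zero loss. Small energy need not imply small loss, because large weights can amplify small hidden errors. Controlling this amplification is the main difficulty below.

### 2.1 Dynamical Systems Background

We consider two forms of the dynamics. The *PC flow*, with any ratio of time scales $\tau>0$, is

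$$\tau\dot Z=-\nabla_ZF_\gamma,\qquad \dot W=-\nabla_WF_\gamma. \tag{2}$$

The *PC iteration* repeats the following cycle, with any $T\ge1$, keeping the activities from one cycle to the next:

$$Z\leftarrow Z-\beta\nabla_ZF_\gamma\ \ (T\text{ times}),\qquad\text{then}\qquad W\leftarrow W-\eta\nabla_WF_\gamma. \tag{3}$$

**Definition 2.1.** An equilibrium is *Lyapunov stable* if each of its neighborhoods contains all forward trajectories that start sufficiently close to it.

**Definition 2.2.** A critical point is a *strict saddle* if its Hessian has a negative eigenvalue, and a *second-order point* otherwise. We write $\mathcal S_\gamma$ for the set of second-order points of $F_\gamma$. It contains every local minimum.

**Definition 2.3.** PC *converges almost globally* to a set $\mathcal S$ if both of the following hold.

1. For every $\tau>0$ and Lebesgue-almost every initial state, (2) converges to a point of $\mathcal S$.
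2. For every $b$ there is $\eta_0>0$ such that, for all $\beta,\eta\in(0,\eta_0]$ and $T\ge1$, (3) converges to a point of $\mathcal S$ from almost every initial state with $F_\gamma<b$.

## 3 Theoretical Results

We begin with the model without decay.

**Theorem 3.1 (Stable states).** *Let $\gamma=0$ and $n_{L-1}\ge N$, and suppose $f_L'$ has no zero. Then every critical point of $F$ has $F=0$ or is a strict saddle.*

*If the activations are also real analytic, an equilibrium of (2) is Lyapunov stable if and only if $F=0$. In that case almost every trajectory either converges to a state with $F=\mathcal L=0$ or satisfies $\|W(t)\|\to\infty$.*

The data, the depth and the other widths are arbitrary. Escape to infinity does occur, and Theorem 3.5 shows that it is typical for linear networks with noisy targets. A general convergence theorem therefore needs a confining term such as weight decay.

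We use three assumptions, each of which can be checked before training.

- **(A1)** Every $f_l$ is real analytic and definable in the real exponential field $\mathbb R_{\exp}$.
- **(A2)** $n_l>N$ for $1\le l\le L-1$.
- **(A3)** $X$ has rank $N$, with least singular value $\sigma$, and $0<\alpha\le|f_l'|\le K$ for all $l$.

Assumption (A1) holds for analytic functions built from arithmetic operations, $\exp$ and $\log$. These include the sigmoid, tanh and TeLU considered in [2]. The slope condition in (A3) holds for leaky activations such as $\alpha u+\tanh u$ and $\alpha u+\log(1+e^u)$.

The next theorem is our main result.

**Theorem 3.2 (Almost-global convergence).** *Assume (A1), (A2) and $|f_L'|\ge\alpha>0$. For every $\gamma>0$, PC converges almost globally to $\mathcal S_\gamma$. There are constants $\gamma_0,c,C>0$, depending only on the network and the data, such that for $0<\gamma\le\gamma_0$ every point of $\mathcal S_\gamma$ satisfies the following.*

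*(i) For arbitrary data, $F\le C\sqrt\gamma$.*

*(ii) Under (A3), for every $Y$,*
$$F\le C\gamma,\qquad \|W\|^2\le C\log(1/\gamma),\qquad \mathcal L\le C\gamma\log^{L-1}(1/\gamma).$$

*(iii) Under (A3), for every $Y$ outside a Lebesgue-null set,*
$$\|W\|\le C,\qquad c\gamma^2\le\mathcal L\le C\gamma^2 .$$

Nothing is assumed about the shape of the energy or the size of the initial weights. Width $N+1$ suffices for every depth and every accuracy.

The proof has two parts. First, a layer wider than $N$ has a direction that no sample uses. Moving the activities and the outgoing weights together in that direction exposes negative curvature unless $\|G_{l+1}\|_{\rm op}\le\sqrt\gamma$. Because the activities are free variables, this works separately at each layer. It adapts the rank-deficiency argument from low-rank optimization [13, 14].

Second, we follow the worst second-order point as $\gamma$ varies and obtain a differential inequality for its energy, which bounds the weights. Differentiating a critical value in a parameter is in the spirit of Struwe's monotonicity trick [15], and arguing along a definable curve of extremal points goes back to Kurdyka [16].

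The constants in Theorem 3.2 are not explicit. They become explicit if the decay is lowered in stages.

**Annealed PC.** Stage $k=0,1,\dots$ uses the decay $\gamma_k=2^{-k}$, parameters $\Lambda_k$ and $T_k$, and the radius $r_k=1/(144T_k^3)$. It consists of rounds. A round adds to $\theta$ a uniformly random vector from the ball of radius $r_k$, and then makes $T_k$ simultaneous updates $\theta\leftarrow\theta-\Lambda_k^{-1}\nabla F_{\gamma_k}$, as in incremental PC [5]. If the round lowers $F_{\gamma_k}$ by at least $\Lambda_kr_k$, another round follows. Otherwise the round is undone and the stage ends.

**Theorem 3.3 (Finite-time convergence).** *Assume (A2) and (A3), and let $f_l,f_l',f_l''$ be $K$-Lipschitz. Fix any initial state, let $\phi$ be its value of $F+\frac12\|W\|^2$, and put*
$$D=\alpha^{-2}\Big[(L-1)N\big(2+K^2+K\sqrt{2\phi}\big)+(2\phi+1)\sigma^{-2}\Big].$$
*For each $\delta\in(0,1)$, the parameters $\Lambda_k,T_k$ can be chosen so that, with probability at least $1-\delta$, every stage $k$ ends with*
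$$\mathcal L\le D\,2^{-k}\big(1+2K^2(\phi+kD)\big)^{L-1}.$$
*On this event, loss at most $\varepsilon\in(0,1)$ is reached within $C\varepsilon^{-3}\log^p(2/(\varepsilon\delta))$ updates, where $C$ and $p$ do not depend on $\varepsilon$ or $\delta$.*

This theorem does not use (A1), and it covers the zero and feedforward initializations. The exponent $3$ is independent of depth, though we do not claim it is optimal. The escape from saddles uses the coupling argument of Jin et al. [17].

### 3.1 Robustness Analysis

Theorem 3.6 of [2] concerns recovery near an isolated zero of the energy. Under (A2) no zero is isolated, since the weights can move freely along the unused directions. We therefore measure recovery through the loss.

**Theorem 3.4 (Robustness).** *In the setting of Theorem 3.2(iii), fix $\tau>0$. There are $\Gamma,\lambda,c,C,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, the set $\Omega_\gamma=\{F_\gamma\le\Gamma\gamma\}$ has the following properties.*

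*(a) Almost every trajectory of (2) enters $\Omega_\gamma$ in finite time.*

*(b) Let $\theta(0)\in\Omega_\gamma$, and add to $\dot\theta$ any continuous disturbance with $\|\xi(t)\|\le c\gamma$. Then, for all $t\ge0$, we have $\theta(t)\in\Omega_\gamma$ and*
$$\mathcal L(W(t))\le C\big(e^{-\lambda t}F(\theta(0))+\gamma^2\big).$$

*(c) Let $\theta(0)\in\Omega_\gamma$, and run (2) with the decay switched off. Then $\theta(t)$ converges to a Lyapunov stable state $\theta^*$ with $F=\mathcal L=0$, and*
$$\|\theta(t)-\theta^*\|\le Ce^{-\lambda t}\sqrt{F(\theta(0))}.$$

By (a) and (c), a finite initial period of weight decay is enough for the model without decay to fit the data exactly, at an exponential rate, from almost every initial state.

**Comparison between PC and BP.** Suppose in addition that $L\ge3$, $f_l(0)=0$ and $Y\neq0$. Then $\|\Phi(W)\|\le K^L\|X\|\|W\|^L$, so $\mathcal L+\frac\gamma2\|W\|^2$ has gradient zero and Hessian $\gamma I$ at $W=0$ (compare [12]). For every $\gamma>0$, the BP flow therefore takes an open set of initial weights to the loss $\frac12\|Y\|^2$. On the same network and data, with the same small decay, PC reaches loss $O(\gamma^2)$ outside a null set of initial states. The advantage of PC proved here concerns its region of attraction. It does not extend to local speed (Example 4).

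## Strict Saddles in Linear Predictive Coding Networks

When every $f_l$ is the identity, $F$ is a strictly convex quadratic in $Z$. Exact inference then yields the *equilibrated energy* $F^*(W)=\min_ZF(W,Z)$. Innocenti et al. [6] conjectured that all its saddles are strict. The next result needs no lower bound on the widths in cases (a) and (b).

**Theorem 3.5.** *In a linear PCN, every critical point of $F^*$, and of $F$, is a global minimum or a strict saddle if any one of the following holds.*

*(a) The rows of $Y$ lie in the row space of $X$.*

*(b) $YX^\top\ne0$, and no eigenvector of $Y^\top Y$ with positive eigenvalue lies in the row space of $X$.*

*(c) $\operatorname{rank}(YX^\top)=n_L\le n_{L-1}$.*

*If $\operatorname{rank}X=N$, every $Y$ satisfies (a). If $0<\operatorname{rank}X<N$, almost every $Y$ satisfies (b).*

*In case (b), all critical points are strict saddles. Moreover $\|W(t)\|\to\infty$ from almost every initial state, both for (2) with $\gamma=0$ and for $\dot W=-\nabla F^*$.*

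In particular, convergence to a fixed point under smoothness assumptions alone, as asserted in Theorem 3.4 of [2], does not hold.

## 4 Sharpness of the Results

For a linear network with $L=2$ and scalar output, Theorem 1 of [6] gives $F^*=\mathcal L/(1+\|W_2\|^2)$.

**Example 1 (Width, and a non-strict saddle).** In this network take $N\ge2$, $X=[\,I_{N-1}\ \ 0\,]$, $Y=(0,\dots,0,1)$ and $n_1=N-1$. Then

$$F^*=\frac12+\frac{W_2(W_1W_1^\top-I)W_2^\top}{2(1+\|W_2\|^2)}.$$

The point $(W_1,W_2)=(2I,0)$ is a local minimum of value $\frac12$. Since $F\ge F^*$, it also gives a local minimum of $F$. So the width $N$ in Theorem 3.1 cannot be lowered.

At $(I,0)$ the gradient and Hessian of $F^*$ vanish, while $F^*-\frac12$ takes both signs nearby. This is a non-strict saddle, so the conjecture of [6] needs a condition on the data.

**Example 2 (The exponent $\frac12$ and the rank condition).** With the same data and any width, $\mathcal L\ge\frac12$ everywhere. Hence

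$$F_\gamma\ge\frac1{2(1+\|W_2\|^2)}+\frac\gamma2\|W_2\|^2\ge\sqrt\gamma-\frac\gamma2 .$$

The proof of Theorem 3.2(i) gives $F_\gamma\le C\sqrt\gamma$ on $\mathcal S_\gamma$. Thus $\|W_2\|^2\le2C/\sqrt\gamma$ there, and $F\ge F^*\ge c\sqrt\gamma$. So part (i) is sharp, and part (ii) fails without the rank condition.

**Example 3 (The slope condition).** Let $L=2$, $X=Y=1$, $f_1=\tanh^3$ and $f_2(u)=u$. Near a minimizer of $F_\gamma$ on $\{W_1=0\}$,

$$F_\gamma(W_1,W_2,Z)=F_\gamma(0,W_2,Z)+\tfrac\gamma2\|W_1\|^2+O(\|W_1\|^3).$$

That minimizer is therefore a local minimum with $\mathcal L=\frac12$, for every $\gamma>0$ and every width. So the lower bound on the slopes cannot simply be deleted from part (ii).

**Example 4 (Local speed).** In the linear network with $L=2$, unit widths and $X=Y=1$, every solution satisfies $\nabla^2F^*=\nabla^2\mathcal L/(1+W_2^2)$. In continuous time, PC with exact inference approaches each solution strictly more slowly than BP does. The general speed comparison in Theorem 3.4 of [2] therefore fails as well.

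## 5 Conclusion

In wide PCNs, the landscape assumptions behind earlier Lyapunov arguments can be replaced by conditions on the architecture and the data. This gives convergence from almost every initial state, sharp bounds on the limit, and robustness to persistent disturbances.

The results have limits. They concern full-batch training with activities kept between updates. For saturating activations or linearly dependent inputs, Theorem 3.2 bounds the energy but not the feedforward loss. We also do not know whether, under (A1)–(A3), the initial period of weight decay can be omitted.

## References

[1] R. Rao and D. Ballard, "Predictive coding in the visual cortex," *Nature Neuroscience* 2, 1999.

[2] A. Mali, T. Salvatori and A. Ororbia, "Tight stability, convergence, and robustness bounds for predictive coding networks," arXiv:2410.04708, 2024.

[3] S. Frieder and T. Lukasiewicz, "(Non-)convergence results for predictive coding networks," *ICML*, 2022.

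[4] B. Millidge, Y. Song, T. Salvatori, T. Lukasiewicz and R. Bogacz, "A theoretical framework for inference and learning in predictive coding networks," *ICLR*, 2023.

[5] T. Salvatori et al., "A stable, fast, and fully automatic learning algorithm for predictive coding networks," *ICLR*, 2024.

[6] F. Innocenti, E. M. Achour, R. Singh and C. Buckley, "Only strict saddles in the energy landscape of predictive coding networks?," *NeurIPS*, 2024.

[7] F. Innocenti, E. M. Achour and R. Bogacz, "On the infinite width and depth limits of predictive coding networks," *ICML*, 2026.

[8] M. Carreira-Perpiñán and W. Wang, "Distributed optimization of deeply nested systems," *AISTATS*, 2014.

[9] J. Zeng, T. Lau, S. Lin and Y. Yao, "Global convergence of block coordinate descent in deep learning," *ICML*, 2019.

[10] S. Akiyama, "Block coordinate descent for neural networks provably finds global minima," *NeurIPS*, 2025.

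[11] M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry, "Global convergence in deep networks via the second law of thermodynamics," arXiv:2610.24775, 2026.

[12] L. Ziyin, B. Li and X. Meng, "Exact solutions of a deep linear network," *NeurIPS*, 2022.

[13] M. Journée, F. Bach, P.-A. Absil and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.* 20, 2010.

[14] B. Haeffele and R. Vidal, "Global optimality in neural network training," *CVPR*, 2017.

[15] M. Struwe, "The existence of surfaces of constant mean curvature with free boundaries," *Acta Math.* 160, 1988.

[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier* 48, 1998.

[17] C. Jin, P. Netrapalli, R. Ge, S. Kakade and M. Jordan, "On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points," *J. ACM* 68, 2021.

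[18] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.* 16, 2005.

[19] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," *Systems Control Lett.* 55, 2006.

[20] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.* 176, 2019.

[21] A. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.* 9, 1996.

[22] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[23] Q. Nguyen and M. Hein, "The loss surface of deep and wide neural networks," *ICML*, 2017.

[24] P. Baldi and K. Hornik, "Neural networks and principal component analysis: learning from examples without local minima," *Neural Networks* 2, 1989.

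# Appendix

## A Definitions and Standard Results

We use three facts about dynamics. In the first two, $g:\mathbb R^d\to\mathbb R$ is real analytic.

**(D1)** [18] A solution of $\dot x=-\nabla g(x)$ on $[0,\infty)$ either converges or satisfies $\|x(t)\|\to\infty$. The same alternative holds for a sequence such that, for some $c>0$,
$$g(x_k)-g(x_{k+1})\ge c\|\nabla g(x_k)\|\,\|x_{k+1}-x_k\|,$$
and such that $g(x_{k+1})=g(x_k)$ implies $x_{k+1}=x_k$.

**(D2)** [19] An equilibrium of $\dot x=-\nabla g(x)$ is Lyapunov stable if and only if it is a local minimum of $g$.

**(D3)** [20] Let $\Psi$ be a $C^1$ map of an open subset of $\mathbb R^d$ into itself, with everywhere invertible derivative. Call a fixed point unstable if the derivative there has spectral radius greater than one. The points whose orbits converge to an unstable fixed point form a null set.

A set or map is *definable* if it is described by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$. Derivatives of definable maps are definable. By [21], every definable subset of $\mathbb R$ is a finite union of points and intervals. We use the following consequences [22, Chapters 3, 6 and 7].

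**(O1)** A definable family of nonempty sets has a definable selection.

**(O2)** A definable real function on $(0,\infty)$ is $C^1$ and monotone on some interval $(0,\gamma_0]$.

**(O3)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

**(O4)** For a definable map on $\mathbb R^d\times(0,\infty)$, there are finitely many open sets $U$ covering $\mathbb R^d$ up to a null set, and continuous functions $\zeta_U:U\to(0,\infty]$, such that the map is $C^1$ on each set $\{(y,\gamma):y\in U,\ 0<\gamma<\zeta_U(y)\}$. This is a case of $C^1$ cell decomposition.

## B Theorems on the Stability of PC

### B.1 Three lemmas

**Lemma B.1.** *The sets $\{\|W\|\le R,\ F\le R\}$ are compact. If $|f_l'|\le K$ for all $l$, then*
$$\mathcal L(W)\le(1+K^2\|W\|^2)^{L-1}F(W,Z). \tag{4}$$

*Proof.* The recursion $Z_l=f_l(W_lZ_{l-1})+E_l$ bounds the activities one layer at a time, which gives compactness. Let $H_l$ be the feedforward activities. Then
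$$\|Z_l-H_l\|\le\|E_l\|+K\|W\|\,\|Z_{l-1}-H_{l-1}\|,$$
so $\|Y-\Phi(W)\|\le\sum_l(K\|W\|)^{L-l}\|E_l\|$. Cauchy–Schwarz gives (4). ∎

**Lemma B.2.** *Let $1\le l<L$, let $v$ be a unit vector with $v^\top Z_l=0$, and put $s=\|G_{l+1}\|_{\rm op}$. Then*
$$\gamma W_{l+1}v=(\nabla_{W_{l+1}}F_\gamma)\,v. \tag{5}$$
*On a suitable orthonormal pair of directions, the Hessian of $F_\gamma$ is*
$$\begin{pmatrix}\gamma&-s\\-s&1+\chi\end{pmatrix}. \tag{6}$$
*Here $\chi=0$ if $W_{l+1}v=0$. If $|f_{l+1}'|,|f_{l+1}''|\le K$, then $|\chi|\le(K^2+K\|E_{l+1}\|)\|W_{l+1}v\|^2$.*

*Proof.* Equation (5) follows from (1). Choose unit vectors $u,w$ with $u^\top G_{l+1}w=s$. Replace $W_{l+1}$ by $W_{l+1}+a\,uv^\top$ and $Z_l$ by $Z_l+b\,vw^\top$.

Only three terms of $F_\gamma$ change. The decay term has quadratic part $\gamma a^2/2$, and $\frac12\|E_l\|^2$ has quadratic part $b^2/2$. With $P=W_{l+1}vw^\top$, the input to $f_{l+1}$ becomes
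$$W_{l+1}Z_l+bP+ab\,uw^\top .$$
The gradient of $\frac12\|E_{l+1}\|^2$ with respect to this input is $-G_{l+1}$. The quadratic part of this third term is therefore $-abs+\chi b^2/2$, where
$$\chi=\|f_{l+1}'\odot P\|^2-\langle E_{l+1},f_{l+1}''\odot P\odot P\rangle$$
and the derivatives are evaluated at $W_{l+1}Z_l$. The claims follow, since $\|P\|=\|W_{l+1}v\|$. ∎

**Lemma B.3.** *Let the activations be real analytic. For $\gamma\ge0$, almost every trajectory of (2) converges to a point of $\mathcal S_\gamma$ or has $\|W(t)\|\to\infty$. For $\gamma>0$, PC converges almost globally to $\mathcal S_\gamma$.*

*Proof.* The argument follows [18, 20].

**Step 1: The flow.** In the variables $(W,\sqrt\tau Z)$, (2) is the gradient flow of a nonnegative analytic function. Hence $\int\|\dot\theta\|^2dt<\infty$, and solutions exist for all $t\ge0$. If $\|W(t)\|\not\to\infty$, Lemma B.1 gives an accumulation point. By (D1) the trajectory converges, necessarily to a critical point.

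The time-one map has invertible derivative. At a critical point with Hessian $H$ in these variables, the derivative is $e^{-H}$. So (D3) excludes convergence to strict saddles outside a null set. If $\gamma>0$, the weights are bounded because $F_\gamma$ decreases.

**Step 2: Convergence of the iteration.** Let $\gamma>0$. The set $\mathcal X=\{F_\gamma<b\}$ is open and bounded. Let $\Lambda$ bound $\|\nabla F_\gamma\|$ and $\|\nabla^2F_\gamma\|_{\rm op}$ on a ball containing its $1$-neighborhood, and put $\eta_0=1/(2\Lambda)$.

Each single update from $\mathcal X$ has some length $h\le\frac12$ and lowers $F_\gamma$ by at least $\Lambda h^2$. Its derivative is within $\frac12$ of the identity in operator norm. So the cycle map $\Psi$ sends $\mathcal X$ into itself and has invertible derivative.

Let $\ell$ be the total length of the $T+1$ updates in the cycle starting at $\theta$. Then
$$F_\gamma(\theta)-F_\gamma(\Psi\theta)\ge\frac{\Lambda\ell^2}{T+1},\qquad \|\Psi\theta-\theta\|\le\ell,\qquad \|\nabla F_\gamma(\theta)\|\le\Big(\frac1\beta+\frac1\eta+\Lambda\Big)\ell. \tag{7}$$
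By (D1) every orbit converges, and by (7) its limit is critical.

**Step 3: Instability of strict saddles.** At a strict saddle with Hessian $H$, the derivative $A$ of $\Psi$ is the cycle map of the quadratic $q(x)=\frac12x^\top Hx$. The estimates (7) also hold for $q$, so for some $c,c'>0$,
$$q(Ax)\le q(x)-c\|Hx\|^2\le q(x)-c'|q(x)|.$$
The second inequality follows by diagonalizing $H$. If $q(x)<0$, then $q(A^kx)\le(1+c')^kq(x)$. Hence $\|A^kx\|$ grows exponentially, and $A$ has spectral radius greater than one. Now apply (D3). ∎

### B.2 Proof of Theorem 3.1

Consider a second-order point of $F$. If $Z_{L-1}$ has a nonzero left kernel, the matrix (6) with $\gamma=0$ and $l=L-1$ is positive semidefinite, which forces $G_L=0$. Otherwise $Z_{L-1}$ has rank $n_{L-1}\ge N$ and is invertible. Then $G_LZ_{L-1}^\top=0$ again gives $G_L=0$, as in the full-rank argument of [23].

Since $f_L'$ has no zero, $E_L=0$. The equations $E_l=W_{l+1}^\top G_{l+1}$ then give $E_l=0$ for all $l$, by downward induction.

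The local minima of $F$ are thus exactly its zeros. The remaining claims follow from (D2) and Lemma B.3. ∎

### B.3 Proof of Theorem 3.2

Convergence is Lemma B.3. Below, $C$ and $c$ may change from line to line and $\gamma_0<1/e$ may be decreased. These constants may depend on $Y$ but not on $\gamma$.

**Step 1: Errors at second-order points.** Let $\theta\in\mathcal S_\gamma$. By (A2), each hidden $Z_l$ has a unit left kernel vector $v$. By (5), $W_{l+1}v=0$, so $\chi=0$. Positive semidefiniteness of (6) gives
$$\|G_l\|_{\rm op}^2\le\gamma,\qquad \|G_l\|^2\le N\gamma\qquad(2\le l\le L). \tag{8}$$
For $l<L$ we have $E_l=W_{l+1}^\top G_{l+1}$, so $\|E_l\|^2\le\gamma\|W_{l+1}\|^2$. Also $\|E_L\|\le\|G_L\|/\alpha$. With $a=N/(2\alpha^2)$, this yields
$$F\le\tfrac\gamma2\|W\|^2+a\gamma. \tag{9}$$

Under (A3), (8) gives $\frac12\|E_l\|^2\le a\gamma$ for every $l\ge2$. For the first layer,
$$\alpha\sigma\|E_1\|\le\|G_1X^\top\|=\gamma\|W_1\|\le\sqrt{2\gamma F_\gamma}.$$
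Therefore, under (A3),
$$F\le\gamma\big((L-1)a+(\alpha\sigma)^{-2}F_\gamma\big). \tag{10}$$

**Step 2: The worst second-order point.** By Lemma B.1, $F_\gamma$ attains its minimum, so $\mathcal S_\gamma\ne\emptyset$. The critical values of $F_\gamma$ form a definable set, which is null by Sard's theorem and hence finite. We can therefore define
$$m(\gamma)=\max_{\mathcal S_\gamma}F_\gamma .$$
Every point of $\mathcal S_\gamma$ satisfies $F\le m(\gamma)$ and $\|W\|^2\le2m(\gamma)/\gamma$.

The sets of maximizers form a definable family. By (O1) and (O2), there is a maximizer $\theta(\gamma)$ that is $C^1$ on $(0,\gamma_0]$. Since $\nabla F_\gamma(\theta(\gamma))=0$, the chain rule gives
$$m'(\gamma)=\tfrac12\|W(\gamma)\|^2,\qquad \Big(\frac m\gamma\Big)'=-\frac{F(\theta(\gamma))}{\gamma^2}. \tag{11}$$

**Step 3: Part (i).** By (9) and (11), $m\le2\gamma m'+a\gamma$. Equivalently, $(m/\sqrt\gamma)'\ge-a/(2\sqrt\gamma)$. Integrating over $[\gamma,\gamma_0]$ gives
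$$\frac{m(\gamma)}{\sqrt\gamma}\le\frac{m(\gamma_0)}{\sqrt{\gamma_0}}+a\sqrt{\gamma_0}.$$
Thus $F\le F_\gamma\le C\sqrt\gamma$ on $\mathcal S_\gamma$.

**Step 4: Part (ii).** By (11), $m(\gamma)\le m(\gamma_0)$. So (10) gives $F\le C\gamma$ on all of $\mathcal S_\gamma$. Hence $(m/\gamma)'\ge-C/\gamma$, and integration gives
$$m(\gamma)\le C\gamma\log(1/\gamma). \tag{12}$$
This bounds $\|W\|^2$, and (4) then bounds $\mathcal L$.

**Step 5: Bounded weights for almost every target.** Now treat $Y$ as a variable, and select the maximizer $\theta(Y,\gamma)$ definably in both arguments. By (O4), almost all targets are covered by countably many closed cubes $Q$ such that $\theta$ is $C^1$ near $Q\times(0,\gamma_Q]$ for some $\gamma_Q>0$. Fix one such cube. As in (11), criticality gives
$$\nabla_Ym=E_L(\theta(Y,\gamma)).$$

Put $h=\gamma^{-3/4}m$ and $g=h/(1+h)$. The function $g$ is definable and takes values in $[0,1)$. On any segment of $Q$ parallel to the $j$th axis, the sets $\{\partial_jg>0\}$ and $\{\partial_jg<0\}$ are unions of intervals. By (O3), their number is bounded independently of the segment and of $\gamma$. Each interval contributes at most $1$ to the integral of $|\partial_jg|$. By Fubini's theorem,
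$$\sup_{0<\gamma\le\gamma_Q}\int_Q\|\nabla_Yg(Y,\gamma)\|\,dY<\infty .$$

Fatou's lemma gives $\liminf_{k\to\infty}\|\nabla_Yg(Y,1/k)\|<\infty$ for almost every $Y\in Q$. Fix such a $Y$. By (O2), $\|\nabla_Yg(Y,\gamma)\|$ is monotone for small $\gamma$, so it is bounded as $\gamma\to0$. By (12), $h\to0$. Along $\theta(Y,\gamma)$ we therefore have
$$\|E_L\|=\gamma^{3/4}(1+h)^2\|\nabla_Yg\|\le C\gamma^{3/4}.$$

At a critical point $\|E_l\|\le K\|W\|\,\|E_{l+1}\|$. Together with part (ii), this gives
$$F(\theta(Y,\gamma))\le C\gamma^{3/2}\log^{L-1}(1/\gamma).$$
By (11), $(m/\gamma)'$ is integrable at $0$. Hence
$$m(\gamma)\le C\gamma, \tag{13}$$
and $\|W\|\le C$ on all of $\mathcal S_\gamma$.

**Step 6: A gradient inequality.** We also discard the point $\Phi(0)$ and the critical values of $\Phi$, which form a null set by Sard's theorem. We claim that for each $R$ there are $\mu,\delta_0>0$ such that
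$$\|\nabla F\|^2\ge2\mu F\qquad\text{whenever }\|W\|\le R\text{ and }F\le\delta_0. \tag{14}$$

Let $\mathcal E=(E_1,\dots,E_L)$ and let $J$ be its Jacobian in $\theta$, so that $\nabla F=J^\top\mathcal E$. Put $e=(E_1,\dots,E_{L-1})$. The map $(W,Z)\mapsto(W,e)$ is a diffeomorphism, inverted by the recursion $Z_l=f_l(W_lZ_{l-1})+E_l$. In these coordinates
$$\mathcal E=\big(e,\ Y-\widetilde\Phi(W,e)\big),$$
where $\widetilde\Phi$ is smooth and $\widetilde\Phi(W,0)=\Phi(W)$.

Since $Y$ is a regular value of $\Phi$, this block triangular form shows that $J$ is surjective at every zero of $F$. By continuity and the compactness in Lemma B.1, there are $\mu,\delta_0>0$ with $JJ^\top\succeq\mu I$ on $\{\|W\|\le R,\ F\le\delta_0\}$. This proves (14).

**Step 7: Part (iii).** On $\mathcal S_\gamma$ we have $\|\nabla F\|=\gamma\|W\|$. So (13) and (14) give $F\le C\gamma^2$, and (4) gives $\mathcal L\le C\gamma^2$.

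For the lower bound, note that the sets $\mathcal S_\gamma$ with $\gamma\le\gamma_0$ lie in one compact set. Since $\mathcal L(0)>0$, the upper bound forces $\|W\|\ge c$ for small $\gamma$. Then
$$c\gamma\le\|\nabla F\|\le\|J\|_{\rm op}\sqrt{2F},$$
so $F\ge c\gamma^2$.

It remains to compare $\mathcal L$ with $F$. Let $B=\partial_e\widetilde\Phi(W,e)$. Stationarity in $e$ says that $e=B^\top E_L$. Taylor's formula gives $Y-\Phi(W)=E_L+Be+O(\|e\|^2)$. Hence, for small $\gamma$,
$$\langle Y-\Phi(W),E_L\rangle=\|E_L\|^2+\|e\|^2+O(F^{3/2})\ge F .$$
The left side is at most $2\sqrt{\mathcal LF}$. Thus $\mathcal L\ge F/4\ge c\gamma^2$. ∎

### B.4 Proof of Theorem 3.3

**Step 1: Approximate second-order points.** For $0<\gamma\le1$ we claim that
$$F_\gamma\le\phi,\quad\|\nabla F_\gamma\|\le\gamma,\quad\nabla^2F_\gamma\succeq-\gamma I\quad\Longrightarrow\quad F\le D\gamma. \tag{15}$$
In Lemma B.2, (5) gives $\|W_{l+1}v\|\le1$, so $\chi\le K^2+K\sqrt{2\phi}$. Adding $\gamma I$ to (6) gives a positive semidefinite matrix. Hence
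$$\|G_l\|_{\rm op}^2\le2\gamma\big(2+K^2+K\sqrt{2\phi}\big)\qquad(l\ge2).$$
By (1), $\sigma\|G_1\|\le\gamma(\|W_1\|+1)$. Since $\gamma\|W_1\|^2\le2\phi$, this gives $\|G_1\|^2\le\gamma(4\phi+2)/\sigma^2$. Now (15) follows from $F\le\sum_l\|G_l\|^2/(2\alpha^2)$.

**Step 2: Parameters.** Put $b_k=\phi+kD$. On the set $\{F_{\gamma_k}\le\gamma_k(b_k+1)\}$, both $\frac12\|W\|^2$ and $F$ are at most $b_k+1$. As the activations are Lipschitz, this set lies in a ball about the origin of radius polynomial in $k$.

Enlarge the radius by one. On the enlarged ball, the gradient, the Hessian and the Lipschitz constant of the Hessian of $F_{\gamma_k}$ are all bounded by
$$\Lambda_k=C_0(k+1)^{p_0}\ge1,$$
for suitable constants $C_0,p_0$. Set
$$T_k=\lceil2^k\Lambda_k\iota_k\rceil,\qquad \iota_k=C_1\big(k+1+\log(1/\delta)\big),$$
with $C_1\ge1$ chosen below.

**Step 3: One round.** Drop the index $k$ and write $g=F_\gamma$. Suppose the round starts at $\theta$ with $g(\theta)\le\gamma b$. Let $x_0$ be the perturbed point and $x_1,\dots,x_T$ the iterates.

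We have $g(x_0)\le g(\theta)+\Lambda r\le\gamma(b+1)$. Inductively, each update has length at most one and lowers $g$ by at least $\frac\Lambda2\|x_{t+1}-x_t\|^2$. So all iterates stay in the set of Step 2.

Call $x_0$ *stalled* if the round is undone. In that case $g(x_0)-g(x_T)<2\Lambda r$, so $\sum_t\|x_{t+1}-x_t\|^2<4r$. It follows that
$$\|x_t-\theta\|\le r+\sqrt{4Tr}\le\frac1{3T},\qquad \|\nabla g(\theta)\|\le\Lambda(2\sqrt r+r)\le\gamma. \tag{16}$$

Suppose $H=\nabla^2g(\theta)$ has least eigenvalue $-\nu<-\gamma$, with unit eigenvector $u$. Put $q=1+\nu/\Lambda=\|I-H/\Lambda\|_{\rm op}$. Take two stalled points differing by $\omega u$ with $\omega>0$. By (16), the differences $d_t$ of their iterates satisfy
$$d_{t+1}=(I-H/\Lambda)d_t+P_td_t,\qquad\|P_t\|_{\rm op}\le\frac1{3T}.$$
By induction on $t\le T$,
$$\|d_t-q^t\omega u\|\le\sum_{j<t}q^{t-1-j}\cdot\frac1{3T}\cdot\frac32q^j\omega\le\frac12q^t\omega .$$
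Hence $\frac12q^T\omega\le\|d_T\|\le1$. Since $q\ge2^{\gamma/\Lambda}$, we get $\omega\le2^{1-\iota}$.

The stalled points therefore meet each line parallel to $u$ in a set of length at most $2^{1-\iota}$. Let $d=\dim\theta$. A ball of radius $r$ contains a double cone over its equatorial section, so its volume is at least $2r/d$ times the volume of that section. The round is thus undone with probability at most $d\,2^{-\iota}/r$.

**Step 4: All stages.** A stage that starts with $F_{\gamma_k}\le\gamma_kb_k$ has at most $1+144\gamma_kb_kT_k^3$ rounds. By (16), its final state $\theta_k$ satisfies the gradient condition in (15). By Step 3, it violates the Hessian condition with probability at most
$$(1+144b_kT_k^3)\cdot144\,d\,T_k^3\,2^{-\iota_k}.$$
For $C_1$ large, independently of $k$ and $\delta$, this is at most $\delta2^{-k-1}$.

No stage raises its objective, and the decay only decreases, so $F_{\gamma_k}(\theta_k)\le\phi$. Outside the exceptional event, (15) gives $F(\theta_k)\le D\gamma_k$. Therefore
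$$\frac{F_{\gamma_{k+1}}(\theta_k)}{\gamma_{k+1}}=\frac{F_{\gamma_k}(\theta_k)}{\gamma_k}+\frac{F(\theta_k)}{\gamma_k}\le b_k+D=b_{k+1}.$$
This is the starting condition for the next stage, and stage $0$ satisfies it by the definition of $\phi$.

With probability at least $1-\delta$, we thus have $F(\theta_k)\le D2^{-k}$ and $\|W\|^2\le2b_k$ at the end of every stage $k$. Inequality (4) gives the stated loss bound.

Stage $k$ makes at most $T_k(1+144\gamma_kb_kT_k^3)$ updates, which is at most $8^k$ times a polynomial in $k$ and $\log(1/\delta)$. The loss bound falls below $\varepsilon$ at some $k$ with $2^k\le C\varepsilon^{-1}\log^{L-1}(2/\varepsilon)$. Summing over the stages up to $k$ gives the count. ∎

## C Theorems on Robustness

### C.1 Proof of Theorem 3.4

Write (2) as $\dot\theta=-M\nabla F_\gamma$, where $M$ is diagonal and $M\succeq\kappa I$ with $\kappa=\min(1,1/\tau)$. Put $\rho=\frac12\|W\|^2$. By Step 6 of Section B.3, $\mathcal M=\{F=0\}$ is a smooth manifold whose normal space is the range of $J^\top$.

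**Step 1: Entry.** By (13) and Sard's theorem, we can choose a regular value $\Gamma$ of $\rho|_{\mathcal M}$ with $\Gamma>\sup_{\gamma\le\gamma_0}m(\gamma)/\gamma$. Then $F_\gamma<\Gamma\gamma$ on $\mathcal S_\gamma$, and Lemma B.3 gives (a).

Take $\mu,\delta_0$ from (14) with $R=\sqrt{2\Gamma}+1$. Decrease $\gamma_0$ so that $\Gamma\gamma_0\le\delta_0$, and put $\lambda=\kappa\mu$.

**Step 2: The boundary of $\Omega_\gamma$.** We claim that there is $c_1>0$ such that $\|\nabla F_\gamma\|\ge c_1\gamma$ on $\{F_\gamma=\Gamma\gamma\}$ for all small $\gamma$. Otherwise there are $\gamma_j\to0$ and points $\theta_j$ with
$$\frac{F(\theta_j)}{\gamma_j}+\rho(\theta_j)=\Gamma,\qquad \frac{\nabla F(\theta_j)}{\gamma_j}+\nabla\rho(\theta_j)\to0 .$$
By Lemma B.1, a subsequence converges to some $\bar\theta\in\mathcal M$. By (14), $\|\mathcal E(\theta_j)\|=O(\gamma_j)$, so along a further subsequence $\mathcal E(\theta_j)/\gamma_j$ has a limit $z$.

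It follows that $F(\theta_j)/\gamma_j\to0$, so $\rho(\bar\theta)=\Gamma$. It also follows that $\nabla\rho(\bar\theta)=-J(\bar\theta)^\top z$. Thus $\Gamma$ is a critical value of $\rho|_{\mathcal M}$, a contradiction.

**Step 3: Disturbances.** Put $c=\kappa c_1/2$. On $\{F_\gamma=\Gamma\gamma\}$, the disturbed flow satisfies
$$\dot F_\gamma\le-\kappa\|\nabla F_\gamma\|^2+c\gamma\|\nabla F_\gamma\|<0,$$
so it cannot leave $\Omega_\gamma$. Inside $\Omega_\gamma$ we have $\dot\theta=-M\nabla F+\zeta$ with $\|\zeta\|\le(\sqrt{2\Gamma}+c)\gamma$. By (14),
$$\dot F\le-\frac\kappa2\|\nabla F\|^2+\frac{\|\zeta\|^2}{2\kappa}\le-\lambda F+C\gamma^2 .$$
Grönwall's inequality and (4) give (b).

**Step 4: Switching off the decay.** Now $\dot\theta=-M\nabla F$, so $F\le\Gamma\gamma$ at all times. If $F=0$, the state is at rest. While $F>0$ and $\|W\|\le R$, (14) gives
$$\dot F\le-2\lambda F,\qquad -\frac d{dt}\sqrt F\ge\kappa\sqrt{\mu/2}\,\|\nabla F\|\ge\frac{\|\dot\theta\|}{C}.$$
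The path therefore has length at most $C\sqrt{\Gamma\gamma}$, which is less than $1$ for small $\gamma_0$. So $\|W\|$ never reaches $R$, and the estimates hold for all time.

The trajectory has finite length. Its limit $\theta^*$ has $F(\theta^*)=0$ and satisfies
$$\|\theta(t)-\theta^*\|\le C\sqrt{F(\theta(t))}\le Ce^{-\lambda t}\sqrt{F(\theta(0))}.$$
Stability of $\theta^*$ follows from (D2). ∎

## D Linear Networks

### D.1 Proof of Theorem 3.5

Since $F$ is a strictly convex quadratic in $Z$, the critical points of $F^*$ correspond to those of $F$. At such a point, $\nabla^2F^*$ is the Schur complement of the positive definite block $\nabla_Z^2F$ in $\nabla^2F$. The correspondence therefore preserves strict saddles and global minima, and we may work with $F$.

**Step 1: Hidden errors vanish at critical points.** By (1), $E_lZ_{l-1}^\top=0$ for all $l$, and $E_l=W_{l+1}^\top E_{l+1}$ for $l<L$. Thus, for $l<L$,
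$$E_lE_l^\top=E_lZ_l^\top-E_lZ_{l-1}^\top W_l^\top=W_{l+1}^\top E_{l+1}Z_l^\top=0 .$$
Write $A=Z_{L-1}=W_{L-1}\cdots W_1X$, $\widehat Y=W_LA$ and $R=Y-\widehat Y$. Then $W_L^\top R=0$ and $RA^\top=0$. In particular,
$$\widehat Y^\top R=0,\qquad R\,\widehat Y^\top=0 .$$
So compact singular value decompositions of $\widehat Y$ and $R$ together form one of $Y$.

**Step 2: Second-order conditions.** If $R=0$, the point is a global minimum. Consider a second-order point with $R\ne0$. By Lemma B.2, $A$ has full row rank $n=n_{L-1}$. Hence $W_{L-1}\cdots W_2$ is surjective, where an empty product is the identity.

We can therefore change $A$ by any matrix $V$ with rows in the row space of $X$, by moving $W_1$ along a line and keeping the hidden errors zero. Moving $W_L$ in a direction $U$ at the same time gives the energy $\frac12\|Y-(W_L+tU)(A+tV)\|^2$. Its second derivative at $t=0$ is nonnegative:
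$$\|UA+W_LV\|^2-2\langle R,UV\rangle\ge0. \tag{17}$$

Suppose $W_Lv=0$ for a unit vector $v$. Take $U=uv^\top$ and $V=vw^\top$, with any $u$ and any $w$ in the row space of $X$. Then (17) reads $\|UA\|^2\ge2u^\top Rw$, and scaling $w$ forces $u^\top Rw=0$. We conclude that
$$W_L\text{ is injective, or }RX^\top=0. \tag{18}$$

**Step 3: Case (a).** The rows of $R\neq0$ lie in the row space of $X$, so $RX^\top\ne0$. By (18), $\widehat Y$ has rank $n$. We now use the exchange argument of [24].

Let $s$ be the least positive singular value of $\widehat Y$, with unit left and right singular vectors $p,q$. Let $s'$ be the largest singular value of $R$, with unit left and right singular vectors $u,w$. Take
$$U=up^\top W_L/s,\qquad V=Aqw^\top/s .$$
Then $UA=uq^\top$, $W_LV=pw^\top$ and $UV=uw^\top/s$. Since $u\perp p$, (17) becomes $2-2s'/s\ge0$.

By Step 1 and the Eckart–Young theorem, $\widehat Y$ is a best approximation of $Y$ of rank at most $n$. Every state satisfies $F\ge\frac12\|Y-W_LZ_{L-1}\|^2$ with $\operatorname{rank}(W_LZ_{L-1})\le n$. So the point is a global minimum.

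**Step 4: Cases (b) and (c).** In case (b), consider any critical point. By Step 1, a right singular vector of $\widehat Y$ with positive singular value would be an eigenvector of $Y^\top Y$ with positive eigenvalue lying in the row space of $X$. So $\widehat Y=0$ and $R=Y\ne0$. At a second-order point $A$ has full row rank, so $W_L=0$. Then (18) gives $YX^\top=0$, a contradiction. Hence there are no second-order points.

In case (c), consider a second-order point with $R\ne0$. From $W_L^\top R=0$ we get $\operatorname{rank}W_L<n_L\le n$. By (18), $RX^\top=0$. Then $YX^\top=W_LAX^\top$ has rank less than $n_L$, a contradiction.

**Step 5: Generic data and divergence.** If $\operatorname{rank}X=N$, (a) is automatic. If $0<\operatorname{rank}X<N$, fix $z\ne0$ with $Xz=0$, and let $Y$ have independent standard Gaussian entries.

Almost surely $YX^\top\ne0$ and the positive eigenvalues of $Y^\top Y$ are simple. The law of $Y$ is invariant under right multiplication by orthogonal matrices, so each corresponding eigenline is uniformly distributed. Almost surely none is orthogonal to $z$, so none lies in the row space of $X$. Thus (b) holds for almost every $Y$.

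In case (b) the set $\mathcal S_0$ is empty, so Lemma B.3 gives $\|W(t)\|\to\infty$ for almost every trajectory of (2). Step 1 of that lemma also applies to the gradient flow of the nonnegative analytic function $F^*$, which proves the last claim. ∎
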